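# One Design for Every Kiefer Criterion: Sharp Efficiency Bounds from Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment can be run only once, but experimenters often disagree about the criterion by which its design should be judged. The standard criteria are Kiefer's $\Phi_p$, the generalized $p$-means of the eigenvalues of the information matrix. They include E-, A- and D-optimality. We determine how efficient a single design can be guaranteed to be under all of them at once. With $n$ parameters, the classical model-independent guarantee is $1/n$. For Kiefer's family $p\le 0$, we show that the best possible guarantee is exactly $1/\Lambda_n$, where
$$\Lambda_n=\sum_{i=1}^n \frac{(i-1)^{i-1}}{i^i}\le 1+\frac{\ln n}{e}.$$
One concave program attains it. For the full range $p\le1$, the best guarantee is $(e/2+o(1))/\ln n$. For an arbitrary set of exponents, we determine it up to an absolute constant. The last two results come from averaging a small portfolio of optimal designs, found by a line search on an entropy. All three results also hold, and are equally sharp, for $p$-mean welfare over convex utility sets.

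## 1 Introduction

This paper concerns the design of a linear experiment with $n$ unknown parameters when the optimality criterion has not been agreed in advance. A design determines an information matrix, and a criterion turns that matrix into a number. Kiefer (1974) placed the common criteria in one family, the $p$-means $\Phi_p$ of the eigenvalues. The choices $p=-\infty,-1,0$ give E-, A- and D-optimality. The family is now usually extended to $p=1$ (Pukelsheim, 1993).

A design that is optimal for one $p$ can be very poor for another. Kiefer (1975) therefore proposed looking for designs that stay efficient as $p$ varies. Such designs have since been computed for particular models. We address the general, worst-case form of his question:

> What efficiency can one design be guaranteed to have under all the criteria $\Phi_p$, in every model with $n$ parameters?

To our knowledge, the best previous guarantee depending only on $n$ is $1/n$, which the D-optimal design achieves. Two natural approaches cannot improve it. No fixed $\Phi_q$-optimal design does better in the worst case. Nor can the usual reduction to sums of smallest eigenvalues, because $1/n$ is tight for those criteria (Remark A.7).

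Our starting point is an idea from multi-objective reinforcement learning. Kim et al. (2025) sweep through $p$ by line search and keep a new optimizer whenever a monotone quantity, the optimal value, has moved far enough. The result is a small *portfolio* that contains a good solution for every $p$. Designs can be averaged, so a portfolio of size $K$ yields one design at a loss of a factor $K$.

The optimal value, however, can move over an arbitrarily large range. We show that on convex sets it can be replaced by an entropy, which is also monotone and moves by at most $\ln n$. The resulting sweep is optimal, up to a constant, for every set of exponents.

### 1.1 Summary of Contributions

Let $1/C_n(P)$ be the largest efficiency that can always be guaranteed simultaneously for all $p\in P$.

1. We give an algorithm, MixedPortfolio, and a matching lower bound. Together they determine $C_n(P)$ up to an absolute constant for **every** nonempty $P\subseteq[-\infty,1]$ (Theorem 4.1). For example, the criteria between E- and A-optimality cost $\Theta(\sqrt{\ln n})$, and the negative integer exponents cost $\Theta((\ln n)^{1/3})$.

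2. For Kiefer's family we find the exact value $C_n([-\infty,0])=\Lambda_n$ for every $n$ (Theorem 4.4). It is attained by maximizing a rank-weighted determinant.

3. Combining the two constructions, we prove $C_n([-\infty,1])=(2/e+o(1))\ln n$ (Theorem 4.5).

### 1.2 Example

Suppose two parameters are measured separately, the second by a far more precise instrument. The D-optimal design splits the observations equally, and its E-efficiency is about $1/2$. The E-optimal design spends almost everything on the first parameter, and its D-efficiency is close to $0$. The split $(4/5,1/5)$ has efficiency at least $4/5$ for every $p\le0$.

Theorem 4.4 shows that $4/5$ can be achieved in every two-parameter model. Table 1 gives the values for larger $n$.

**Table 1.** Efficiency guaranteed simultaneously for all $p\le 0$.

| $n$ | 2 | 3 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| D-optimal design, $1/n$ | 0.500 | 0.333 | 0.100 | 0.010 | 0.001 |
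| Best possible, $1/\Lambda_n$ | 0.800 | 0.715 | 0.543 | 0.372 | 0.283 |

## 2 Related Work

**Criterion-Robust Designs.** Kiefer (1975) and Galil and Kiefer (1977) compared designs across $p$ in quadratic regression. Harman (2004) showed that the minimal efficiency over all orthogonally invariant criteria is attained by the sums of the $k$ smallest eigenvalues. Bušová (2008) and Filová and Harman (2012) used this reduction for polynomial regression and weighing models. The $1/n$ guarantee follows from the equivalence theorem of Kiefer and Wolfowitz (1960). Lau et al. (2023) study rounding for a single, given $p$.

**Simultaneous Optimization.** For convex sets of utility vectors, Goel and Meyerson (2006) approximate all symmetric concave objectives by one point. Their factor is logarithmic in the ratio $R$ between the utilitarian and egalitarian optima. In design problems $R$ can be exponential in $n$, as it is for polynomial regression on $[-1,1]$, and such a bound is then linear in $n$. Our bounds do not involve $R$. Compton et al. (2026) also use convexity to remove a range parameter, for coordinatewise covers with $2^{O(n)}$ points.

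**Portfolios.** Golovin et al. (2008) and Gupta et al. (2023) study small sets of solutions for minimizing all $L_p$ norms, and square-root-logarithmic bounds already appear in that line of work. Kim et al. (2025) treat maximization with $p\le1$ and obtain portfolios of size logarithmic in the range of the rewards. We take the sweep and its telescoping analysis from them. Our stopping rule multiplies a step length by a change of slope, as in the analysis of cooling schedules by Štefankovič et al. (2009).

**Rank Weights.** Weighting coordinates by rank is standard in welfare economics (Weymark, 1981). The particular weights we use, and the constant $\Lambda_n$, occur in Ryabko's (1979) minimax code for a source with ordered probabilities. The final step of our exact lower bound is essentially his calculation. The telescoping product behind these weights goes back to Pólya's (1926) proof of Carleman's inequality. What is new here is that this constant governs every convex set of matrices and every $p\le 0$.

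## 3 Preliminaries

### 3.1 Designs and Criteria

An *instance* is a compact convex set $\mathcal K$ of positive semidefinite $n\times n$ matrices that contains a positive definite matrix. The main example is the set of information matrices $\int uu^\top d\xi(u)$, where the (approximate) design $\xi$ ranges over probability measures on a compact spanning set of regressors.

For $x\in\mathbb R^n_{>0}$, let $f(x,p)=(\frac1n\sum_i x_i^p)^{1/p}$. We extend this by continuity to $p\in\{-\infty,0\}$ and to $x\ge0$. With $\lambda(X)$ the vector of eigenvalues, put
$$\Phi_p(X)=f(\lambda(X),p),\qquad v_*(p)=\max_{X\in\mathcal K}\Phi_p(X).$$
For each $p$ we fix a maximizer $X^{(p)}$. Computing it counts as one *oracle call*. The *efficiency* of $X$ at $p$ is $\Phi_p(X)/v_*(p)$.

For $p\le1$, the function $\Phi_p$ is concave, positively homogeneous, monotone in the semidefinite order, and continuous in each of $X$ and $p$ (Pukelsheim, 1993, Chapter 6). Averaging over sign changes of an orthonormal basis $u_1,\dots,u_n$ gives
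$$\Phi_p(Z)\le f\big((u_i^\top Zu_i)_{i\le n},\,p\big). \tag{1}$$
We also use that weighted power means are nondecreasing in their order.

### 3.2 Entropy

A *density matrix* is a positive semidefinite matrix $W$ of trace one. Write $\langle A,B\rangle=\operatorname{tr}AB$. For density matrices $W$ and $W'\succ0$, define the entropy deficit and the relative entropy by
$$E(W)=\ln n+\langle W,\ln W\rangle\in[0,\ln n],\qquad D(W\|W')=\langle W,\ln W-\ln W'\rangle\ge0 .$$
We need three standard facts about symmetric matrices (Bhatia, 1997; Carlen, 2010):

- **Gibbs inequality:** $\langle W,A-\ln W\rangle\le\ln\operatorname{tr}e^A$ for every density matrix $W$.
- **Golden–Thompson inequality:** $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$.
- **Operator monotonicity:** $0\prec X\preceq Y$ implies $\ln X\preceq\ln Y$.

### 3.3 One Design for a Family of Criteria

**Definition 3.1 (Cover).** A matrix $X$ *$C$-covers* a nonempty set $P\subseteq[-\infty,1]$ if $C\,\Phi_p(X)\ge v_*(p)$ for all $p\in P$. We let $C_n(P)$ be the least $C$ such that every instance of dimension $n$ contains a matrix that $C$-covers $P$.

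If $X$ $C$-covers $P$ and $X'$ $C'$-covers $P'$, then $(CX+C'X')/(C+C')$ covers both sets with factor $C+C'$. Hence
$$C_n(P\cup P')\le C_n(P)+C_n(P'). \tag{2}$$

**Definition 3.2 (Chain).** The *scale* of an exponent $p$ is $t=1/|p|$. A *chain* in $P$ is a sequence of exponents in $P\setminus\{-\infty,0,1\}$, all of the same sign, whose scales $t_1<\dots<t_L$ satisfy
$$\sum_{j=1}^{L-1}\frac{1+t_{j+1}}{t_{j+1}-t_j}\le\ln n. \tag{3}$$
Let $L_n(P)$ be the largest length $L$ of a chain, or $1$ if there is none.

Every term in (3) exceeds $1$, so $L_n(P)\le1+\ln n$.

## 4 Design Algorithms

This section states the algorithms and their guarantees. Complete proofs are in Appendix A.

### 4.1 Algorithm MixedPortfolio

Fix a sign $\sigma\in\{-1,+1\}$ and consider the exponents $p=\sigma/t$, where $t>0$ if $\sigma=-1$ and $t>1$ if $\sigma=+1$. Write
$$X_t=X^{(\sigma/t)},\qquad W_t=\frac{X_t^{\sigma/t}}{\operatorname{tr}X_t^{\sigma/t}},\qquad E_t=E(W_t),\qquad \ell(s,t)=\frac{t-s}{1+t}\,(E_s-E_t).$$
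The matrix $W_t$ records how much each eigendirection contributes to the criterion at its own optimum.

> **Algorithm 1: MixedPortfolio$(\mathcal K,P)$**
>
> **Input:** an instance $\mathcal K$ and a finite set $P$ of exponents.
>
> 1. Start the list $\Pi$ with $X^{(-\infty)},X^{(0)},X^{(1)}$.
> 2. For each sign $\sigma$, let $T$ be the set of scales of the exponents in $P\setminus\{-\infty,0,1\}$ with that sign. While $T\ne\emptyset$:
>    - Set $s=\min T$.
>    - Find by bisection the largest $t\in T$ with $\ell(s,t)\le1$.
>    - Append $X_s$ and $X_t$ to $\Pi$, and remove $[s,t]$ from $T$.
> 3. **Return** the average of the entries of $\Pi$.

**Theorem 4.1.** *For every $n$ and every nonempty $P\subseteq[-\infty,1]$,*
$$\frac{L_n(P)}{130}\le C_n(P)\le 52\,L_n(P).$$
*For finite $P$, MixedPortfolio attains the upper bound with $O(L_n(P)\ln(1+|P|))$ oracle calls.*

**Line search.** The deficit $E_t$ is nonincreasing in $t$, so bisection is valid. The main step (Lemma A.3) shows that $X_s+X_t$ loses at most a factor $e^{2\ell(s,t)}$ at every scale between $s$ and $t$. This holds however much the optimal value changes on that interval.

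**Size.** Moving from one block to the next, with starting scales $s$ and $s'$, uses up more than $(1+s')/(s'-s)$ of the deficit. Only $\ln n$ is available, so the starting scales form a chain. Conversely, we turn any chain into a model whose criteria compete for almost disjoint groups of observations.

**Corollary 4.2.**

1. *Let $P$ be a closed interval not containing $0$, whose scales run from $a$ to $b$, and let $\omega=\ln\frac{1+b}{1+a}$. Then $C_n(P)=\Theta\big(1+\min\{\ln n,\sqrt{\omega\ln n}\}\big)$, with absolute constants.*
2. *In particular, $C_n([-\infty,-1])=\Theta(\sqrt{\ln n})$.*
3. *For the negative integers, $C_n(\{-1,-2,\dots\})=\Theta((\ln n)^{1/3})$.*

A small grid is enough to handle the whole continuum of exponents.

**Proposition 4.3.** *Let $n\ge3$, and let $\kappa$ be the condition number of $X^{(0)}$. Run on a suitable grid, MixedPortfolio makes $O(\ln n\cdot\ln(2+\ln\kappa))$ oracle calls, and its output $52(1+\ln n)$-covers $[-\infty,1]$.*

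### 4.2 The Exact Constant for Kiefer's Family

Corollary 4.2 shows that a loss of order $\ln n$ can arise only near $p=0$. There, each criterion behaves locally like a weighted geometric mean whose weights are monotone in rank. This suggests hedging against all such weights at once. Define
$$\gamma_i=\frac{(i-1)^{i-1}}{i^i}\quad(\gamma_1=1),\qquad \Lambda_n=\sum_{i=1}^n\gamma_i,\qquad \Psi^-(X)=\prod_{i=1}^n\lambda_i(X)^{\gamma_i},$$
where $\lambda_1(X)\le\dots\le\lambda_n(X)$.

**Theorem 4.4.** *For every $n$, we have $C_n([-\infty,0])=\Lambda_n$, and $\frac1e\ln n\le\Lambda_n\le1+\frac1e\ln n$. In every instance, each maximizer of $\Psi^-$ $\Lambda_n$-covers $[-\infty,0]$. The function $\ln\Psi^-$ is concave.*

### 4.3 The Full Range

For small positive $p$ we use the same weights in the reverse order. The remaining positive exponents are covered by a portfolio, whose cost is of lower order.

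**Theorem 4.5.** *As $n\to\infty$,*
$$2\Lambda_{\lfloor n/2\rfloor}\le C_n([-\infty,1])\le\frac2e\ln n+O\big(\sqrt{\ln n\,\ln\ln n}\big).$$
*Hence $C_n([-\infty,1])=(2/e+o(1))\ln n$.*

## 5 Applications

**Fair Allocation.** A compact convex set of nonnegative utility vectors that contains a positive vector is an instance made of diagonal matrices. Here $\Phi_p$ is the $p$-mean welfare, which corresponds to $\alpha$-fairness with $\alpha=1-p$ (Mo and Walrand, 2000). So one allocation is within a factor $\Lambda_n$ of optimal for every welfare from egalitarian to Nash. All our lower bounds use diagonal instances, in which one divisible good is shared among agents with linear utilities. The theorems are therefore equally sharp for allocation.

**Multi-Objective Reinforcement Learning.** In a finite MDP with $n$ positive reward functions, the expected return vectors of randomized policies form a polytope. For scalarized expected returns, a single randomized policy is therefore within $(2/e+o(1))\ln n$ of optimal for all $p\le1$, whatever the range of the rewards. This uses convexity, and it does not apply to an arbitrary finite set of policies.

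## 6 Conclusion

The worst-case cost of not knowing the criterion is logarithmic in the number of parameters. We found it exactly for Kiefer's family, to leading order for all $p\le1$, and up to a constant for every set of exponents. We have not determined the second-order term in Theorem 4.5 or the leading constants in Corollary 4.2.

## Appendix A: Omitted Proofs

### A.1 Proof of Theorem 4.1

We begin with the first-order condition from Kiefer's equivalence theory and an entropic consequence of it.

**Lemma A.1.** *Let $-\infty<p<1$, $X=X^{(p)}$ and $W'=X^p/\operatorname{tr}X^p$. Then $X\succ0$, and $\operatorname{tr}(W'X^{-1}Z)\le1$ for all $Z\in\mathcal K$. Moreover, for every positive definite $Z\in\mathcal K$ and every density matrix $W$,*
$$\langle W,\ln Z-\ln X\rangle\le D(W\|W'). \tag{4}$$

*Proof.* For $p\le0$, singular matrices have value $0$, so $X\succ 0$. For $0<p<1$, take $Z\in\mathcal K$ with $Z\succeq\zeta I$ and $\zeta>0$. If $X$ were singular, then for small $\epsilon>0$,
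$$\operatorname{tr}((1-\epsilon)X+\epsilon Z)^p\ge(1-\epsilon)^p\operatorname{tr}X^p+(\epsilon\zeta)^p>\operatorname{tr}X^p,$$
contradicting optimality.

For any $Z\in\mathcal K$, the derivative of $\ln\Phi_p$ at $X$ in the direction $Z-X$ is $\operatorname{tr}(W'X^{-1}Z)-1$. It is nonpositive by optimality.

Finally, $W'$ and $X$ commute, so $\ln(W'X^{-1})=\ln W'-\ln X$. The Gibbs and Golden–Thompson inequalities give
$$\langle W,\ln Z-\ln X\rangle-D(W\|W')\le\ln\operatorname{tr}e^{\ln Z+\ln(W'X^{-1})}\le\ln\operatorname{tr}(ZW'X^{-1})\le0.\qquad\square$$

Fix a sign $\sigma$ and use the notation of Section 4.1. Put $F_t(X)=\ln\Phi_{\sigma/t}(X)$ and $V(t)=F_t(X_t)$. For $X\succ0$, let $W_t(X)=X^{\sigma/t}/\operatorname{tr}X^{\sigma/t}$. Then
$$\ln X=\sigma t\,\ln\big(nW_t(X)\big)+F_t(X)\,I.$$
Pairing this with an arbitrary density matrix $W$ gives
$$F_t(X)=\langle W,\ln X\rangle-\sigma tE(W)+\sigma t\,D\big(W\|W_t(X)\big). \tag{5}$$

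For scales $s,t$, write $D_{st}=D(W_s\|W_t)$ and $A_{st}=\langle W_s,\ln X_s-\ln X_t\rangle$. Applying (4) with $W=W_s$, once at scale $s$ and once at scale $t$, gives
$$0\le A_{st}\le D_{st}. \tag{6}$$

The next lemma supplies the monotone quantity for the sweep.

**Lemma A.2.** *For all scales $s,t$,*
$$(t-s)(E_s-E_t)=(tD_{st}-\sigma A_{st})+(sD_{ts}-\sigma A_{ts}). \tag{7}$$
*In particular, $E_t$ is nonincreasing in $t$.*

*Proof.* Apply (5) with $W=W_s$ to $F_t(X_t)$ and to $F_s(X_s)$, and subtract:
$$V(t)-V(s)+\sigma(t-s)E_s=\sigma tD_{st}-A_{st}.$$
Add the same identity with $s$ and $t$ exchanged, and multiply by $\sigma$. This gives (7). Both brackets are nonnegative by (6), since $s,t>1$ when $\sigma=+1$. $\square$

The following lemma shows that the two ends of a block cover its interior.

**Lemma A.3.** *If $s\le r\le t$, then $F_r(X_s+X_t)\ge V(r)-2\ell(s,t)$.*

*Proof.* **Case A: $\sigma=+1$.** Since $X_s+X_t\succeq X_t$, it suffices to bound $\Delta=V(r)-F_r(X_t)$. Apply (5) at scale $r$ to $X_r$ and to $X_t$, dropping the nonnegative relative entropy in the second. For every density matrix $W$, this gives
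$$\Delta\le\langle W,\ln X_r-\ln X_t\rangle+rD(W\|W_r).$$
The choice $W=W_r$ gives $\Delta\le A_{rt}$. The choice $W=W_t$ gives $\Delta\le rD_{tr}-A_{tr}$. By (6) and (7),
$$(t-r)(E_r-E_t)\ge(t-1)A_{rt}+\Delta\ge t\Delta .$$
By Lemma A.2, the left side is at most $(t-s)(E_s-E_t)$. Since $1+t\le2t$, we obtain $\Delta\le2\ell(s,t)$.

**Case B: $\sigma=-1$.** Let $Y=X_s+X_t$, $W=W_r(Y)$ and $\Delta=V(r)-F_r(Y)$. We may assume $\Delta>0$. By (5),
$$F_r(Y)=\langle W,\ln Y\rangle+rE(W),\qquad V(r)\le\langle W,\ln X_r\rangle+rE(W).$$
Operator monotonicity and (4) therefore give
$$\Delta\le\langle W,\ln X_r-\ln X_t\rangle\le D(W\|W_t). \tag{8}$$

Now let $u\in\{s,t\}$. Using $\ln Y\succeq\ln X_u$ and then (5) at scale $u$,
$$F_r(Y)\ge V(u)+(r-u)E(W)+uD(W\|W_u).$$
Using (5) with the density matrix $W_u$ and then $A_{ur}\ge0$,
$$V(r)\le\langle W_u,\ln X_r\rangle+rE_u\le\langle W_u,\ln X_u\rangle+rE_u=V(u)+(r-u)E_u.$$
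Subtracting the two inequalities,
$$\Delta+uD(W\|W_u)\le(r-u)\big(E_u-E(W)\big). \tag{9}$$

For $u=s$, the left side of (9) is positive, so $E(W)<E_s$. For $u=t$, inequalities (8) and (9) then give
$$(1+t)\Delta\le(t-r)\big(E(W)-E_t\big)\le(t-s)(E_s-E_t).$$
Thus $\Delta\le\ell(s,t)$. $\square$

All our lower bounds use the *diagonal model* with precisions $c_1,\dots,c_n>0$. Its regressors are the coordinate vectors scaled by $\sqrt{c_i}$. A probability vector $\xi$ then has information matrix $\operatorname{diag}(c_i\xi_i)$.

**Lemma A.4.** *In the diagonal model, let $p\in(-\infty,1)\setminus\{0\}$, and let $w$ be the probability vector with $w_i\propto c_i^{p/(1-p)}$. Then $w$ is the optimal design. For every $\theta\in(0,1)$ with $\theta\ge p$, the efficiency of $\xi$ at $p$ is at most*
$$\Big(\sum_i w_i^{1-\theta}\xi_i^\theta\Big)^{1/\theta}.$$

*Proof.* Since $c_i^p\propto w_i^{1-p}$, the value of $\xi$ is a constant times the $w$-weighted $p$-mean of the numbers $\xi_i/w_i$. This mean is at most their weighted arithmetic mean, which is $1$, and equality holds exactly at $\xi=w$. So the weighted $p$-mean is the efficiency. It is at most the weighted $\theta$-mean. $\square$

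**Proof of Theorem 4.1.** Write $L=L_n(P)$, and suppose first that $P$ is finite.

**Size bound.** For one sign, let $s_1<s_2<\cdots$ be the successive values of $s$ in Algorithm 1. By the choice of $t$, we have $\ell(s_j,s_{j+1})>1$. Equivalently,
$$\frac{1+s_{j+1}}{s_{j+1}-s_j}<E_{s_j}-E_{s_{j+1}}.$$
The right sides sum to at most $\ln n$, so the $s_j$ are the scales of a chain. Hence $|\Pi|\le4L+3\le7L$.

**Correctness.** Let $\bar X$ be the output. Then $7L\bar X\succeq X_s+X_t$ for each block $[s,t]$, and $7L\bar X$ also dominates the three initial matrices. By Lemma A.3, $\bar X$ covers $P$ with factor $7e^2L\le52L$.

**Oracle complexity.** By Lemma A.2, $\ell(s,t)$ is nondecreasing in $t\ge s$. Each of the at most $2L$ bisections therefore takes $O(\ln(1+|P|))$ calls.

**Infinite families.** The sets $\{X\in\mathcal K:52L\,\Phi_p(X)\ge v_*(p)\}$, for $p\in P$, are compact. Any finitely many of them intersect, since $L_n$ is monotone under inclusion. So they have a common point.

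**Lower bound.** We may assume $L\ge3$, because $C_n(P)\ge1$. Take a longest chain and let $m=\lceil L/2\rceil$. Its first $m$ elements and its last $m$ elements involve disjoint terms of (3). Hence there are exponents $p_j=\sigma/t_j\in P$ with $t_1<\dots<t_m$ such that
$$\sum_{k<m}a_k\le\tfrac12\ln n,\qquad\text{where } a_k=\frac{1+t_{k+1}}{t_{k+1}-t_k}>1 .$$

Set $n_1=1$ and $n_{k+1}=\lceil e^{a_k}\rceil n_k$. At step $k$, the partial sums of the $n_k$ grow by a factor of at most $e^{a_k}+2\le e^{2a_k}$. So $\sum_kn_k\le n$. Increase $n_m$ until the sum equals $n$, and put $h_k=\ln(n_{k+1}/n_k)\ge a_k$.

Split the coordinates into groups $G_1,\dots,G_m$ of these sizes. Let $\bar t_k=(t_k+t_{k+1})/2$, and define the precisions by
$$g_1=0,\qquad g_{k+1}=g_k+h_k(\bar t_k-\sigma),\qquad c_i=e^{-\sigma g_k}\quad(i\in G_k).$$

Fix $j$, and let $w$ be the optimal design for $p_j$. Since $p_j/(1-p_j)=\sigma/(t_j-\sigma)$, the mass of group $k$ satisfies $w(G_k)\propto n_ke^{-g_k/(t_j-\sigma)}$. Therefore
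$$\ln\frac{w(G_{k+1})}{w(G_k)}=h_k\,\frac{t_j-\bar t_k}{t_j-\sigma}.$$
This is positive for $k<j$ and negative for $k\ge j$. Also,
$$\frac{|t_j-\bar t_k|}{1+t_j}\ge\frac{t_{k+1}-t_k}{2(1+t_{k+1})}=\frac1{2a_k}.$$
For $j\le k$ this is immediate. For $j>k$ it holds because $(t-\bar t_k)/(1+t)$ increases with $t$. Since $w(G_j)\le1$, it follows that
$$w(G_k)\le\exp\Big(-|k-j|\,\frac{1+t_j}{2(t_j-\sigma)}\Big).$$

Take $\theta=\max\{p_j,1/2\}$. The ratio $(1+t_j)/(t_j-\sigma)$ is always at least $1$, and it is at least $1/(1-p_j)$ when $\sigma=+1$. Thus $w(G_k)^{1-\theta}\le\rho^{|k-j|}$ with $\rho=e^{-1/4}$.

Let $B=(1+\rho)/(1-\rho)$, so that $B^2<65$. Apply Lemma A.4, and then Hölder's inequality within and across the groups. The efficiency of any design $\xi$ at $p_j$ is at most
$$\Big(\sum_k\rho^{|k-j|}\xi(G_k)^\theta\Big)^{1/\theta}\le B^{1/\theta-1}\sum_k\rho^{|k-j|}\xi(G_k)\le B\sum_k\rho^{|k-j|}\xi(G_k).$$
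These bounds sum over $j$ to at most $B^2$. So $\xi$ has efficiency at most $65/m\le130/L$ at some $p_j$. $\square$

### A.2 Proof of Corollary 4.2

We have $\frac{t-s}{1+t}\le\ln\frac{1+t}{1+s}$. By (3) and Cauchy–Schwarz, any chain of length $L$ with scales in $[a,b]$ satisfies
$$(L-1)^2\le\omega\ln n. \tag{10}$$
Together with $L\le1+\ln n$, this gives the upper bound in Part 1.

For the lower bound, let $L=\lfloor\frac12\min\{\ln n,\sqrt{\omega\ln n}\}\rfloor$, and assume $L\ge1$. Choose $L$ scales inside $(a,b)$ whose values of $\ln(1+t)$ are spaced $\omega/L$ apart. Each term of (3) equals $1/(1-e^{-\omega/L})\le1+L/\omega$. The sum is at most $L+L^2/\omega\le\ln n$, so these scales form a chain. Part 2 is the case $\omega=\ln2$.

For Part 3, the first $\lceil L/2\rceil$ scales of a chain of negative integers are at most $2/L$. Applying (10) to them gives $(\lceil L/2\rceil-1)^2\le(2/L)\ln n$. Conversely, the exponents $-L,\dots,-1$ make the sum in (3) equal to $\sum_{k=2}^Lk^2\le L^3$. In each part, Theorem 4.1 completes the proof. $\square$

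### A.3 Proof of Proposition 4.3

Let $t_0=0$ for $\sigma=-1$ and $t_0=1$ for $\sigma=+1$. For each sign, use the grid
$$1+t_j=(1+t_0)(1+1/\ln n)^j,\qquad j=1,\dots,J,$$
where $J\ge1$ is the least index with $t_J\ge\ln\kappa$. Then $J=O(\ln n\cdot\ln(2+\ln\kappa))$, and each grid point needs at most one call. As before, $|\Pi|\le7(1+\ln n)$. It suffices to show that each exponent is $e^2$-covered by one entry of $\Pi$ or by the sum of two entries.

**Scales in $[t_1,t_J]$.** Such a scale lies in a block or between two adjacent blocks. Consecutive grid points satisfy $\ell\le1$, so Lemma A.3 applies in both cases.

**Scales below $t_1$.** If $\sigma=-1$, then $\Phi_{-\infty}\le\Phi_p\le n^{t}\Phi_{-\infty}\le e\,\Phi_{-\infty}$, so $X^{(-\infty)}$ suffices. This is the cutoff used by Kim et al. (2025). If $\sigma=+1$, then $\Phi_1\ge\Phi_p\ge n^{1-t}\Phi_1\ge e^{-2}\Phi_1$, so $X^{(1)}$ suffices.

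**Scales above $t_J$.** Let $X=X^{(0)}$ and $Z\in\mathcal K$. Concavity and homogeneity of $\Phi_p$, followed by Lemma A.1 at exponent $0$, give
$$\frac{\Phi_p(Z)}{\Phi_p(X)}\le\frac{\operatorname{tr}(X^{p-1}Z)}{\operatorname{tr}X^p}\le\frac{\kappa^{|p|}}{n}\operatorname{tr}(X^{-1}Z)\le\kappa^{|p|}\le e.\qquad\square$$

### A.4 Proofs of Theorems 4.4 and 4.5

The product of the weights telescopes:
$$\prod_{i\le k}\gamma_i=k^{-k}. \tag{11}$$
We also have $\gamma_i=\frac1i(1-\frac1i)^{i-1}\le\frac1i$ and $e\gamma_i=\exp(-\int_{i-1}^i\ln x\,dx)$. The second formula shows that $\gamma_i$ is decreasing and that $\gamma_i\ge1/(ei)$. By Jensen's inequality, it also gives $e\gamma_i\le\ln\frac i{i-1}$ for $i\ge2$. Hence $\frac1e\ln n\le\Lambda_n\le1+\frac1e\ln n$.

Define $\Psi^+$ like $\Psi^-$, but with the eigenvalues in decreasing order. Let $X^-$ and $X^+$ be maximizers of $\Psi^-$ and $\Psi^+$ on $\mathcal K$. Both are positive definite.

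**Lemma A.5.** *The matrix $X^-$ $\Lambda_n$-covers $[-\infty,0]$. For $0<\delta\le1/2$, the matrix $X^+$ $e^{6\delta}\Lambda_n$-covers $(0,\delta]$.*

*Proof.* Let $X$ be either maximizer, and list its eigenvalues $x_i$ in the corresponding order. By continuity, it suffices to compare $X$ with a positive definite $Z\in\mathcal K$ at finite $p$.

**Part 1: a first-order condition.** Let $x_i(\epsilon)$ be the eigenvalues of $X+\epsilon Z$ in the same order, with orthonormal eigenvectors $u_i(\epsilon)$. Along some sequence $\epsilon\downarrow0$, these vectors converge to an orthonormal basis $u_i$ with $Xu_i=x_iu_i$. Computing $u_i^\top(X+\epsilon Z)u_i(\epsilon)$ in two ways gives
$$(x_i(\epsilon)-x_i)\,u_i^\top u_i(\epsilon)=\epsilon\,u_i^\top Zu_i(\epsilon).$$
Hence $(x_i(\epsilon)-x_i)/\epsilon\to u_i^\top Zu_i$ along this sequence.

Since $(X+\epsilon Z)/(1+\epsilon)\in\mathcal K$, optimality gives $\sum_i\gamma_i\ln(x_i(\epsilon)/x_i)\le\Lambda_n\ln(1+\epsilon)$. Divide by $\epsilon$ and pass to the limit. With $y_i=u_i^\top Zu_i/x_i$, we obtain
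$$\sum_i\gamma_iy_i\le\Lambda_n. \tag{12}$$

Let $w$ be the probability vector with $w_i\propto x_i^p$. By (1), the ratio $\Phi_p(Z)/\Phi_p(X)$ is at most the $w$-weighted $p$-mean of $y$. In both cases of the lemma, $w_1\ge\dots\ge w_n$. So $w$ is a convex combination of the uniform distributions on the sets $\{1,\dots,k\}$.

**Part 2: $p\le0$.** The weighted $p$-mean is at most the weighted geometric mean. That in turn is at most $\max_k(\prod_{i\le k}y_i)^{1/k}$. By (11), the AM–GM inequality and (12),
$$\Big(\prod_{i\le k}y_i\Big)^{1/k}=k\Big(\prod_{i\le k}\gamma_iy_i\Big)^{1/k}\le\sum_{i\le k}\gamma_iy_i\le\Lambda_n .$$

**Part 3: $0<p\le1/2$.** The weighted $p$-mean is at most $\max_k(\frac1k\sum_{i\le k}y_i^p)^{1/p}$. Fix $k$, and put $b_i=1/(k\gamma_i)$ and $r=p/(1-p)\le1$. Since $1/p=1/r+1$, Hölder's inequality and (12) give
$$\Big(\frac1k\sum_{i\le k}y_i^p\Big)^{1/p}\le\Lambda_n\Big(\frac1k\sum_{i\le k}b_i^r\Big)^{1/r}.$$
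By (11), the numbers $\ln b_i$ have mean zero. They satisfy $\ln(i/k)\le\ln b_i\le1$, so their mean square is at most $1+\int_0^1\ln^2x\,dx=3$. Using $e^z\le1+z+z^2$ for $z\le1$, the last factor above is at most $(1+3r^2)^{1/r}\le e^{3r}\le e^{6p}$. $\square$

The matching lower bounds come from diagonal models with widely separated precisions.

**Lemma A.6.** *We have $C_n([-\infty,0])\ge\Lambda_n$ and $C_n([-\infty,1])\ge2\Lambda_{\lfloor n/2\rfloor}$.*

*Proof.* For the first bound, let $m=n$ and $\eta=1/C_n([-\infty,0])$. For $T>1$, take the diagonal model with $c_1=1$ and $\ln(c_{k+1}/c_k)=T^{2k}$. For $k\le m$, define $p_k<0$ by $p_k/(1-p_k)=-T^{1-2k}$.

We have $0\le\ln c_i\le nT^{2k-2}$ for $i\le k$, and $\ln c_i\ge T^{2k}$ for $i>k$. So as $T\to\infty$, the exponent $p_k$ tends to $0$, and its optimal design tends to the uniform distribution on $\{1,\dots,k\}$.

For each $T$, choose a design with efficiency at least $\eta$ on the whole family. Let $\xi$ be a limit point of these designs as $T\to\infty$. For each fixed $\theta\in(0,1)$, Lemma A.4 gives
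$$\eta\le k\Big(\frac1k\sum_{i\le k}\xi_i^\theta\Big)^{1/\theta}.$$
Letting $\theta\to0$ and using (11), we get $\prod_{i\le k}\xi_i\ge\prod_{i\le k}(\eta\gamma_i)$ for all $k\le m$.

Thus the numbers $z_i=\ln(\xi_i/(\eta\gamma_i))$ have nonnegative partial sums. Since $\gamma_i$ is positive and decreasing, summation by parts gives $\sum_{i\le m}\gamma_iz_i\ge0$. Therefore
$$\sum_{i\le m}\xi_i=\eta\sum_{i\le m}\gamma_ie^{z_i}\ge\eta\sum_{i\le m}\gamma_i(1+z_i)\ge\eta\Lambda_m. \tag{13}$$
With $m=n$ the left side is $1$, which proves the first bound.

For the second bound, let $m=\lfloor n/2\rfloor$, $\eta=1/C_n([-\infty,1])$ and $\ln(c_{k+1}/c_k)=T^{2\min\{k,n-k\}}$. The same argument gives (13) for the first $m$ coordinates. Now consider the positive exponents with $p/(1-p)=T^{1-2k}$, for $k\le m$. They also tend to $0$, and their optimal designs tend to the uniform distributions on the last $k$ coordinates. So the same limit point $\xi$ has mass at least $\eta\Lambda_m$ on the last $m$ coordinates. The two sets of coordinates are disjoint, and hence $2\eta\Lambda_m\le1$. $\square$

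**Proof of Theorem 4.4.** Lemmas A.5 and A.6 give the value of $C_n([-\infty,0])$ and the covering claim. For concavity, note that the sum of the $k$ smallest values of $\ln\lambda_i(X)$ equals the minimum of $\ln\det(U^\top XU)$ over $n\times k$ matrices $U$ with orthonormal columns. This sum is therefore concave in $X$. Since $\gamma_i$ is positive and decreasing, $\ln\Psi^-$ is a nonnegative combination of these sums. $\square$

**Proof of Theorem 4.5.** The lower bound is Lemma A.6. For the upper bound, let $n\ge8$ and $\delta=1/\ln n$. By (2) and Lemma A.5,
$$C_n([-\infty,1])\le\Lambda_n+e^{6\delta}\Lambda_n+C_n([\delta,1]).$$
The first two terms sum to $\frac2e\ln n+O(1)$. The interval $[\delta,1]$ has $\omega\le\ln\ln n$, so Corollary 4.2 bounds the third term by $O(\sqrt{\ln n\,\ln\ln n})$. $\square$

**Remark A.7 (The classical approaches stop at $1/n$).** Lemma A.1 at $p=0$ gives $Z\preceq nX^{(0)}$ for all $Z\in\mathcal K$, which is the classical guarantee. Now take the diagonal model with $c_i=T^i$, and let $T\to\infty$.

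The D-optimal design is uniform, and its E-efficiency tends to $1/n$. For fixed $q\ne0$ and $n\geq 2$, the $\Phi_q$-optimal design tends to a point mass, so its D-efficiency tends to $0$.

Finally, the sum of the $k$ smallest eigenvalues is at most $T^k(\xi_k+1/T)$, while its maximum is $(1-o(1))T^k$. Some $\xi_k$ is at most $1/n$. So every design has efficiency at most $1/n+o(1)$ under one of these sums.
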